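# The Limits of Budget Splitting: Multi-Objective Influence Maximization with Sublinear Communication

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-Objective Influence Maximization asks for $k$ seeds that maximize the influence over one group of users while retaining a $t$-fraction of the optimal influence over another. The MOIM algorithm of Gershtein, Milo and Youngmann divides the seeds between two independent procedures, one per group, and they ask whether its guarantee is tight. We study all algorithms that keep this architecture: each group is handled by its own polynomial-time party, and the parties exchange $o(n)+(k\log n)^{O(1)}$ bits on an $n$-node network.

If each party sees only the part of the network that can influence its group, we prove that MOIM is optimal. If both see the whole network, we give a strictly better protocol that uses $O(k\log^2 n)$ bits, and prove that its trade-off curve is optimal for all $t\le 1/(e-1)\approx0.58$. Both characterizations extend to any constant number of groups. The lower bounds hold for the Independent Cascade model and assume $NP\not\subseteq BPP$. The algorithms hold for sufficiently large $k$, up to an arbitrarily small constant error, and also apply to the Linear Threshold model.

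## 1 INTRODUCTION

*Influence Maximization* (IM) is the task of choosing $k$ users of a social network from whom a message spreads most widely [13]. For campaigns with several audiences, Gershtein, Milo and Youngmann [11] introduced *Multi-Objective IM*. The influence over a group $g_1$ is maximized, subject to the influence over a group $g_2$ being at least a $t$-fraction of its own optimum. An $(\alpha,\beta)$-approximation obtains an $\alpha$-fraction of the best objective value and a $\beta$-fraction of what the constraint demands.

Their MOIM algorithm runs a single-group IM algorithm for each group and returns the union. It gives a $(1-\frac1{e(1-t)},1)$-approximation. Their second algorithm, RMOIM, places the data of both groups in one linear program. They leave open whether MOIM is tight and which other pairs $(\alpha,\beta)$ are optimal.

The distinctive feature of MOIM is that the data of the two groups never meet. This matters whenever the data are held apart.

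**Example 1.1.** Two platforms fund a joint campaign. They can hire the same public figures, but each knows only the links that lead to its own users.

**Example 1.2.** A retailer and a charity fund a joint campaign on a public network. Both know the graph, but only the retailer has the customer list and only the charity has the donor list.

MOIM works in both examples with $O(k\log n)$ bits of communication. However, it makes no attempt to find seeds that serve both groups. We ask how much a short conversation can gain. We call the first setting *local* and the second *shared*, and show that they have different answers.

*MOIM is tight in the local setting.* Under the Independent Cascade (IC) model, any constant improvement over MOIM requires $\Omega(n)$ bits or superpolynomial time, unless $NP\subseteq BPP$. This holds for any number of rounds (Section 3).

*A better protocol in the shared setting.* For large $k$ and up to any $\varepsilon>0$, we attain every pair with $\alpha\le1-\frac1e$ and

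$$\beta t\ \le\ b_t(\alpha):=1-\frac1{e(1-\alpha)}+\Big(1-\frac1e\Big)\,t\,\Big(\ln\frac1{1-\alpha}-\alpha\Big).\tag{1}$$

Without the last term, (1) is the curve of MOIM. The protocol uses $O_\varepsilon(1)$ rounds and $O_\varepsilon(k\log^2n)$ bits (Section 4).

*A matching lower bound.* For $t\le1/(e-1)$, going beyond (1) under IC again requires $\Omega(n)$ bits or superpolynomial time, unless $NP\subseteq BPP$. Thus the optimal trade-off stays the same all the way from $O_\varepsilon(k\log^2n)$ bits to $o(n)$ bits (Section 3).

*Both restrictions are needed.* Either unlimited time or linear communication allows a strictly better trade-off than (1) (Section 5). The lower bounds must therefore combine a communication argument and an NP-hardness argument on the same instance.

| $t$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 |
|---|---|---|---|---|---|
| Local setting: MOIM (tight) | .591 | .540 | .474 | .387 | .264 |
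| Shared setting: curve (1) (tight) | .600 | .558 | .501 | .417 | .287 |
| Shared setting, linear communication (achievable) | .607 | .573 | .527 | .458 | .344 |
| Unlimited time (achievable) | .900 | .800 | .700 | .600 | .500 |

**Table 1: The factor $\alpha$ when $\beta=1$.**

Related work is discussed in Section 6. Proofs omitted from the main text are given in Appendix A.

## 2 PRELIMINARIES

### 2.1 Multi-Objective IM

Let $G=(V,E)$ be a weighted directed network with $n$ nodes, and write $\rho=1-\frac1e$. Both the IC and the Linear Threshold (LT) model can be described by a random subgraph of *live edges*, in which a node is influenced if a seed reaches it [13]. The nodes that reach $v$ in this subgraph form a *Reverse Reachability* (RR) set of $v$.

There are $m\ge2$ nonempty groups $g_1,\dots,g_m\subseteq V$ and thresholds $t_2,\dots,t_m>0$ with $\sum_pt_p\le\rho$, as in [11]. We regard $m$ and the thresholds as constants. Let $I_p(S)$ be the expected number of members of $g_p$ influenced by $S$, and let $OPT_p=\max_{|S|\le k}I_p(S)$. An optimal solution $O^*$ maximizes $I_1$ among sets of at most $k$ nodes satisfying $I_p\ge t_pOPT_p$ for all $p\ge2$. For two groups we write $t=t_2$.

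**Observation 2.1.** *If $k\ge10m$, then $O^*$ exists and $I_1(O^*)\ge OPT_1/4$.*

*Proof.* By submodularity, for $\ell\le k$ some $\ell$ nodes achieve $\frac\ell kOPT_p$. Spend $\lceil t_pk\rceil$ seeds on each constraint. At least $k/e-m\ge k/4$ remain for $g_1$. □

### 2.2 Maximum Coverage

Let $\Delta=\{y\in\mathbb R^V_{\ge0}:\sum_vy_v\le k\}$ and $y(R)=\sum_{v\in R}y_v$. Given a weighted collection of node sets $R$, let $\operatorname{cov}(S)$ denote those that meet $S$. We use the standard greedy bound in the following form.

**Lemma 2.2.** *For any weights $\nu$ and any $y\in\Delta$, the first $\ell$ greedy picks cover weight at least $(1-e^{-\ell/k})\int\min(1,y(R))\,d\nu$.*

*Proof.* Averaging according to $y$ shows that some node has marginal gain at least $1/k$ times the difference between the integral and the weight already covered. □

Our source of hardness is Feige's reduction [8], with soundness for all solution sizes as in [7, Proposition 3.2].

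**Theorem 2.3 ([7, 8]).** *For every $\eta>0$, a polynomial-time reduction maps a formula $\varphi$ to an integer $k$ and sets $F_1,\dots,F_N\subseteq U$, each of size $|U|/k$, with $N,|U|=O_\eta(k)$, such that:*

1. *If $\varphi$ is satisfiable, some $k$ sets cover $U$.*
2. *Otherwise, for every $\ell$, any $\ell$ sets cover at most a $(1-e^{-\ell/k}+\eta)$-fraction of $U$.*

The statement in [7] covers $\ell\le Mk$ for any constant $M$, and the bound is vacuous once $\ell\ge k\ln(1/\eta)$. The size bound is a property of Feige's construction. With a constant number of provers and a constant number $r$ of repetitions, all of $k,N,|U|$ are proportional to the $r$-th power of the size of the underlying gap formula.

We call this set system the *gadget* of $\varphi$. We may assume that every element lies in some set, since otherwise $\varphi$ is evidently unsatisfiable. In particular $N\ge k$. Taking disjoint copies preserves all the properties, by concavity of $1-e^{-x}$. So we may make $k$ large and give two gadgets the same $k$.

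## 3 PROBLEM FORMULATION

### 3.1 Protocols

Party $p$ knows $g_p$. All parties know $V$, $k$ and the thresholds, and they share random coins. They broadcast messages and finally announce a set $S$ of at most $k$ seeds.

**Definition 3.1 (Settings).** In the *local* setting, party $p$ knows only the weighted edges entering nodes that can reach $g_p$. These determine $I_p$. In the *shared* setting, every party knows $G$.

We present two groups first, and treat more in Section 4.3.

**Definition 3.2.** For $\alpha,\beta\in[0,1]$, an *$(\alpha,\beta)$-protocol* ensures

$$I_1(S)\ge\alpha I_1(O^*)\quad\text{and}\quad I_2(S)\ge\beta t\,OPT_2$$

with probability at least $2/3$, on every instance in which $k$ exceeds some constant.

The pair $(\alpha,\beta)$ is *attainable with $C$ bits* if, for every $\varepsilon>0$, a polynomial-time protocol with $O_\varepsilon(C)$ bits achieves both factors up to an additive $\varepsilon$.

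The pair *requires linear communication* if there is $\delta>0$ such that, for every constant $d$, no polynomial-time $(\alpha,\beta)$-protocol always uses at most $\delta n+(k\log n)^d$ bits.

### 3.2 Approximation lower bounds

**Theorem 3.3.** *Assume $NP\not\subseteq BPP$ and let $0<t\le\rho$. In the local setting under IC, every pair with $(1-\alpha)(1-\beta t)<1/e$ requires linear communication.*

For $\beta=1$ the condition reads $\alpha>1-\frac1{e(1-t)}$, which matches MOIM. In the proof, each set of a gadget is represented by many candidate seeds, only one of which serves both groups. With little communication the parties find few of these special seeds, so they effectively split the budget. NP-hardness then limits each share to the greedy guarantee.

This construction hides edges, so it is unavailable in the shared setting. There we obtain a different bound.

**Theorem 3.4.** *Assume $NP\not\subseteq BPP$ and let $0<t\le1/(e-1)$. In the shared setting under IC, every pair with $\alpha>\rho$ or $\beta t>b_t(\alpha)$ requires linear communication.*

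Here each group has a dense part, which carries a gadget, and a scattered part, which hides the seeds that serve both groups. The two gadgets come from different formulas, so the parties also cannot tell how large $OPT_2$ is. This accounts for the factor $\rho$ in (1).

## 4 ALGORITHMS

### 4.1 Budget splitting

By Lemma 2.2 applied to sampled RR sets, party $p$ can obtain $(b-\varepsilon)OPT_p$ from $\lfloor k\ln\frac1{1-b}\rfloor$ seeds when $k$ is large. This is the argument behind MOIM [11]. Hence every pair with $(1-\alpha)(1-\beta t)\ge1/e$ is attainable in the local setting with $k\log n$ bits, and Theorem 3.3 is tight.

### 4.2 The core-exchange protocol

**Theorem 4.1.** *Let $0<t\le\rho$. In the shared setting, under IC or LT, every pair with $\alpha\le\rho$ and $\beta t\le b_t(\alpha)$ is attainable with $k\log^2n$ bits, in $O_\varepsilon(1)$ rounds.*

The parties improve a common fractional solution. Its *core* consists of the RR sets that it touches. The core has small total weight, so a short sample describes it to the other parties. The remaining RR sets are too expensive to describe, but they are still uncovered, so seeds that reach them lose nothing to overlap.

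We give the protocol for general $m$. Let $h$ be a large constant. Using shared coins, the parties sample $\theta=\mathrm{poly}(n)$ live-edge graphs. Let $\Omega_p$ consist of the RR sets of the members of $g_p$ in these graphs. We treat all of these as distinct objects, also across groups. An RR set can be sent in $O(\log n)$ bits by naming its root and its graph. This is where the shared network is used.

Party $p$ privately solves the linear program

$$LP_p=\max_{y\in\Delta}\frac1\theta\sum_{R\in\Omega_p}\min(1,y(R)).$$

Let $\mu_p$ give weight $1/(\theta\,LP_p)$ to each $R\in\Omega_p$, and define the concave function

$$\Phi_p(x)=\int\big(1-e^{-x(R)}\big)\,d\mu_p .$$

**Algorithm 1** The core-exchange protocol.

*Input:* targets $b_2,\dots,b_m$. For two groups, $b_2=b_t(\alpha)$.

1. For each probability vector $\lambda\in\mathbb R^m$ whose entries are multiples of $1/h$, start from $x=0$ and repeat $h^3$ times:
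   - (a) Let $K=\{R:x(R)>0\}$. Each party $p$ announces $\mu_p(K)$ and $O(h^{10}k\log n)$ uniform samples from $K\cap\Omega_p$, if it is nonempty. Let $\hat\mu_p$ spread the weight $\mu_p(K)$ evenly over the samples.
   - (b) Each party $p$ greedily picks $\lfloor k/h\rfloor$ nodes for the weights $\hat\nu_p=e^{-x(R)}\big(\lambda_p\mu_p+\sum_{q\ne p}\lambda_q\hat\mu_q\big)$. It announces them and the weight they cover.
   - (c) Let $T$ be the proposal of largest announced weight. Set $x\leftarrow(1-h^{-2})x+h^{-1}\mathbf 1_T$.

   Call the final vector $x^\lambda$. Each party announces $\Phi_p(x^\lambda)$.
2. Find a distribution on the vectors $x^\lambda$ that maximizes $\mathbb E\,\Phi_1$ subject to $\mathbb E\,\Phi_p\ge b_p-c/h$ for all $p\ge2$, where $c$ depends only on $m$. Let $\bar x$ be its mean.
3. Each party contributes its first $h^3$ greedy picks for $\mu_p$. Fill each of the other $k-mh^3$ slots independently, taking $v$ with probability $\bar x_v/k$.

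The analysis is in Appendix A.4.

**Example 4.2.** Suppose the objective must keep the full factor $\alpha=\rho$. In the local setting, every $\beta>0$ then requires linear communication. In the shared setting, Algorithm 1 gives $\beta=\rho/e\approx0.23$.

### 4.3 Extensions

Definition 3.2 extends to $m$ groups, with a factor $\beta_p$ for each constraint. We write $\tau_p=\rho t_p$ and $s=\ln\frac1{1-\alpha}$.

**Theorem 4.3.** *The positive statements below hold under IC and LT. The negative statements hold under IC, assuming $NP\not\subseteq BPP$.*

*(a) In the local setting, $(\alpha,\beta_2,\dots,\beta_m)$ is attainable with $k\log n$ bits if*

$$(1-\alpha)\prod_{p\ge2}(1-\beta_pt_p)\ge1/e.\tag2$$

*Otherwise it requires linear communication.*

*(b) In the shared setting, it is attainable with $k\log^2n$ bits if $\alpha\le\rho$ and there are $u_p,s_p\ge0$ such that*

$$\sum_{p\ge2}u_p=1-s,\qquad\sum_{p\ge2}s_p=s-\alpha,\qquad\beta_pt_p\le1-e^{-u_p}+\tau_ps_p\quad(p\ge2).\tag3$$

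*If every $t_p\le1/(e-1)$, then all other tuples require linear communication.*

The positive part of (a) follows from Section 4.1. The appendix proves the rest, and Theorems 3.3, 3.4 and 4.1 are the case $m=2$.

## 5 CONNECTION TO UNRESTRICTED ALGORITHMS

Neither restriction in the lower bounds can be dropped.

**Proposition 5.1.** *Let $m=2$ and $0<\alpha\le\rho$. For large $k$, and up to any $\varepsilon>0$, one can obtain $\alpha I_1(O^*)$ together with the following fraction of $OPT_2$:*

1. *$1-\alpha$, with unlimited time and $O(k\log n)$ bits, in the local setting;*
2. *$1-\frac1{e(1-\alpha)}+\frac{\rho t\alpha}{e(1-\alpha)}$, in polynomial time with $n+O(k\log n)$ bits, in the shared setting.*

*Both fractions exceed $b_t(\alpha)$.*

In particular, MOIM is not optimal among all polynomial-time algorithms. Its tightness is a property of the local setting with sublinear communication.

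## 6 RELATED WORK

The closest work is [11], which defines the problem and states that no polynomial-time algorithm dominates $(\rho,\rho)$. That bound does not match the guarantee of MOIM. For a constant number of submodular objectives with explicit targets, Chekuri, Vondrák and Zenklusen [4] obtain nearly a $\rho$-fraction of each target, and faster algorithms appear in [17, 18]. Related constrained formulations are studied in [15, 19]. These algorithms have joint access to all objectives.

Communication lower bounds for coverage and submodular maximization are known when the *candidates* are divided among the parties [9, 14]. Dobzinski and Vondrák [5] divide the *valuations*, and prove exponential bounds for general submodular functions. Such bounds also apply to computationally unbounded parties, so by Proposition 5.1 they cannot by themselves give our curves. We know of no earlier bounds for Multi-Objective IM under both restrictions.

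Several of our tools are borrowed. Lemma A.1 uses the information method of Bar-Yossef et al. [2]. It is close to known bounds for inputs with a planted intersection [1, 12], and we prove it only to have the exact form we need. The self-reduction in Appendix A.3 follows Selman's argument on P-selective sets [16]. The concave function $\Phi_p$ is the Poisson relaxation used in [6], and Step 1(c) is a Frank–Wolfe update [10]. Removing large marginal gains before rounding follows [4, 18].

## 7 CONCLUSION AND FUTURE WORK

Under IC, and assuming $NP\not\subseteq BPP$, we determined what polynomial-time parties can achieve with sublinear communication. Budget splitting is optimal in the local setting. Core exchange is optimal in the shared setting for thresholds up to $1/(e-1)$.

Two questions remain open. For $1/(e-1)<t\le\rho$, Algorithm 1 applies but we have no matching lower bound. Also, our hard networks give nodes a total incoming weight above one, so the lower bounds do not cover the LT model.

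## A MISSING PROOFS

### A.1 Common seeds are hard to find

Consider a table of cells $[N]\times[L]$. Independently and uniformly, choose a column $J_i$ for each row $i$, and an owner $W_c\in[m]$ and a bit $B_c$ for each cell $c$. The cells $(i,J_i)$ are *planted* and are marked for every party. Any other cell is marked only for its owner if $B_c=1$, and for nobody if $B_c=0$. Each party receives the set of cells marked for it.

**Lemma A.1.** *Suppose a protocol exchanges at most $C$ bits, and its transcript and shared coins determine a set $Q$ of at most $k$ cells. The expected number of planted cells in $Q$ is at most*

$$k/L+6mN\sqrt{C/(NL)}.$$

*Proof.* By averaging, we may fix the coins. Let $\Pi$ be the transcript. The bits $B_c$ are independent given $(W,J)$, so

$$\sum_c\mathrm I(\Pi;B_c\mid W,J)\le C.\tag4$$

Fix a cell $c$. Condition on the other owners and on a value of $J$ for which $c$ is not planted, and let $\iota=\mathrm I(\Pi;B_c\mid W_c)$ under this conditioning. For $A\subseteq[m]$, let $\pi_A$ be the law of $\Pi$ when $c$ is marked exactly for the parties in $A$.

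Let $H$ be the Hellinger distance, $H^2(\pi,\pi')=1-\sum\sqrt{\pi\pi'}$. Total variation distance is at most $\sqrt2H$. A sample from one of two laws, selected by a fair bit, carries at least $H^2$ bits of information about that bit [2]. Hence $\iota\ge\frac1m\sum_pH^2(\pi_\emptyset,\pi_{\{p\}})$, which gives

$$\sum_pH(\pi_\emptyset,\pi_{\{p\}})\le m\sqrt\iota .$$

Under the conditioning, the parties' inputs outside $c$ are independent. The probability of a transcript is therefore a product with one factor per party, depending only on that party's mark at $c$. Thus $\pi_\emptyset\,\pi_{A\cup\{p\}}=\pi_A\,\pi_{\{p\}}$ pointwise for $p\notin A$, and

$$H(\pi_\emptyset,\pi_{A\cup\{p\}})=H(\pi_A,\pi_{\{p\}})\le H(\pi_\emptyset,\pi_A)+H(\pi_\emptyset,\pi_{\{p\}}).$$

By induction $H(\pi_\emptyset,\pi_{[m]})\le m\sqrt\iota$. So $\pi_\emptyset$ and every $\pi_{\{p\}}$ lie within Hellinger distance $2m\sqrt\iota$ of $\pi_{[m]}$. Additionally planting $c$ thus changes the law of $\Pi$ by at most $3m\sqrt\iota$ in total variation.

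Let $P_{ij}$ be the law of $\Pi$ given $J_i=j$, and let $P_{ijj'}$ be the law when $(i,j')$ is planted as well. By (4) and Jensen's inequality, their distance averages at most $3m\sqrt{C/(NL)}$ over uniform $i,j,j'$. Since $P_{ijj'}=P_{ij'j}$, the distance between $P_{ij}$ and $P_{ij'}$ averages at most twice that. The expected number of planted cells in $Q$ is therefore

$$\frac1L\sum_{i,j}P_{ij}[(i,j)\in Q]\le\frac1{L^2}\sum_{i,j,j'}P_{ij'}[(i,j)\in Q]+6mN\sqrt{C/(NL)}.$$

The first term on the right equals $\mathbb E|Q|/L$. □

Both reductions below take $L=k^{d+1}$, and have $k\le N\le c_0k$ and $n\le c_1NL$ for constants $c_0,c_1$ independent of $d$. If $C\le\delta n+(k\log n)^d$, then $C/(NL)\le c_1\delta+o(1)$ as $k$ grows. Given $\eta$, we can thus choose $\delta$ independently of $d$ so that, for large $k$, Markov's inequality gives

$$\Pr[Q\text{ contains more than }\eta k\text{ planted cells}]\le0.1.\tag5$$

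In both reductions all edges have weight 1, so influences can be computed exactly. Irrational test thresholds may be rounded down by at most $\eta$, which affects none of the arguments.

### A.2 The lower bound in the local setting

Put $b_1=\alpha$ and $b_p=\beta_pt_p$ for $p\ge2$, and suppose (2) fails. Choose $\eta>0$ with

$$\prod_{p=1}^m(1-b_p+\eta)<e^{-1-m\eta}.\tag6$$

Suppose a polynomial-time protocol achieves these factors with $\delta n+(k\log n)^d$ bits.

Given $\varphi$, build its gadget and sample the marks. Create one candidate node per cell, and let $g_1,\dots,g_m$ be disjoint copies of $U$. If cell $(i,j)$ is marked for party $p$, its candidate points to the copy of $F_i$ in $g_p$. Apart from the gadget, which is fixed, each party's input depends only on its own marks. Simulate the protocol, and accept if $I_p(S)\ge b_p|U|$ for all $p$.

If $\varphi$ is satisfiable, the planted candidates in the rows of a cover influence all groups completely. Hence $I_1(O^*)=OPT_p=|U|$, and we accept with probability at least $2/3$.

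Now let $\varphi$ be unsatisfiable, and let $a_pk$ be the number of seeds that influence some member of $g_p$. Within one group, what a single seed influences is contained in one gadget set. So acceptance implies $e^{-a_p}\le1-b_p+\eta$ for all $p$. Only planted candidates influence more than one group. By (5), with probability at least $0.9$ we have $\sum_pa_p\le1+m\eta$, and then acceptance would contradict (6). Thus SAT is in $BPP$. □

### A.3 The lower bound in the shared setting

Here $\tau_p\le1/e$ for all $p\ge2$. Suppose the tuple is outside the region of Theorem 4.3(b), and a polynomial-time protocol achieves it with $\delta n+(k\log n)^d$ bits.

*Choosing the weights.* For $\lambda_2,\dots,\lambda_m\ge0$, let $\gamma=\max_p\lambda_p\tau_p$, and for $\sigma\in[0,1]$ let

$$\psi(\sigma)=\gamma\sigma+\max\Big\{\sum_{p\ge2}\lambda_p(1-e^{-u_p}):u_p\ge0,\ \sum_{p\ge2}u_p=1-\sigma\Big\}.$$

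This function is concave and Lipschitz. It is also nonincreasing, because budget moved from $\sigma$ to $u_p$, for the $p$ that defines $\gamma$, earns at rate at least $\lambda_p/e\ge\gamma$.

We claim that there are $\lambda\ge0$ and $\kappa\ge0$ with

$$\max_{\sigma\in[0,1]}\big[\kappa(1-e^{-\sigma})+\psi(\sigma)\big]<(\kappa+\gamma)\alpha+\sum_{p\ge2}\lambda_p\beta_pt_p.\tag7$$

If $\alpha>\rho$, take $\lambda=0$ and $\kappa=1$. Otherwise, consider the vectors dominated by $(1-e^{-u_p}+\tau_ps_p)_{p\ge2}$ for some $u_p,s_p\ge0$ satisfying the two equalities in (3). They form a closed, convex, downward closed set that excludes $(\beta_pt_p)_{p\ge2}$. Separation gives $\lambda\ge0$ with

$$\psi(s)-\gamma\alpha<\sum_{p\ge2}\lambda_p\beta_pt_p.$$

Let $-\xi\le0$ be a supergradient of $\psi$ at $s$, and put $\kappa=\xi e^s$. The concave function on the left of (7) is then maximized at $s$, where it equals $\kappa\alpha+\psi(s)$. This proves (7).

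*The network.* Fix a small $\eta>0$ and rational numbers

$$\kappa'\in(\kappa,\kappa+\eta],\qquad w_1\in(\gamma,\gamma+\eta],\qquad w_p\in[\tau_p+2\eta,\tau_p+3\eta]\quad(p\ge2).$$

Given formulas $\varphi_A,\varphi_B$, build their gadgets with a common $k$. Let $F_1,\dots,F_N$ be the sets of the first. We measure influence in units of $Dk$ users, where the constant $D$ makes all multiplicities below integral.

- Each cell $(i,j)$ has an *A-candidate*.
- The elements of the first gadget are replicated equally, to total size $\kappa'$, and belong to $g_1$. Candidate $(i,j)$ points to the replicas of $F_i$.
- Each A-candidate also points to $m$ bundles of users of its own. Bundle $p$ has size $w_p/k$, and belongs to $g_p$ exactly when the cell is marked for party $p$.
- Each $p\ge2$ has a separate copy of the second gadget. Its elements are replicated equally, to total size 1, and belong to $g_p$. Each of its sets has a candidate that points to the replicas of its elements.

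There are no other group members. The graph is independent of the marks, and $g_p$ depends only on the marks of party $p$.

We replace every seed that is not a candidate by a fixed candidate pointing to it. This uses no private information and decreases no $I_p$. Sample the marks, run the protocol, and define the events

$$E_1:\ I_1(S)\ge(\kappa+\gamma)\alpha,\qquad\qquad E_2:\ I_p(S)\ge\beta_pt_p\ \text{ for all }p\ge2.$$

The instance is always feasible, by Observation 2.1.

*(i) If $\varphi_B$ is satisfiable, then $\Pr[E_2]\ge2/3$.* In this case $OPT_p\ge1$ for all $p\ge2$.

*(ii) If only $\varphi_A$ is satisfiable, then $\Pr[E_1]\ge2/3$.* On $[0,1]$ we have $1-e^{-u}+(1-u)/e\le\rho$. Since $\tau_p\le1/e$, it follows that

$$OPT_p\le\max_{u\in[0,1]}\big[1-e^{-u}+\eta+w_p(1-u)\big]\le\rho+\eta+w_p-\tau_p.$$

As $t_p\le2/3$ and $w_p-\tau_p\ge2\eta$, this gives $t_pOPT_p\le w_p$. The planted candidates in the rows of a cover achieve $I_p=w_p$ for $p\ge2$, so they are feasible. They also achieve $I_1=\kappa'+w_1$. Hence $I_1(O^*)\ge\kappa+\gamma$.

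*(iii) If neither is satisfiable, then $\Pr[E_1]+\Pr[E_2]\le1.1$.* Suppose $S$ contains $\sigma k$ A-candidates, of which $\sigma_pk$ are marked for party $p$, and $u_pk$ candidates from the $p$-th copy of the second gadget. Then $\sigma+\sum_pu_p\le1$, and

$$I_1(S)\le\kappa'(1-e^{-\sigma}+\eta)+w_1\sigma_1,\qquad I_p(S)\le1-e^{-u_p}+\eta+w_p\sigma_p\quad(p\ge2).$$

By (5), with probability at least $0.9$ we have $\sum_{p=1}^m\sigma_p\le\sigma+m\eta$. In that case

$$I_1(S)+\sum_{p\ge2}\lambda_pI_p(S)\le\kappa(1-e^{-\sigma})+\psi(\sigma)+O(\eta),$$

with a constant depending only on $m,\kappa,\lambda$. For small $\eta$, (7) shows that $E_1$ and $E_2$ cannot then both hold. So $\Pr[E_1\cap E_2]\le0.1$.

*Deciding SAT.* Given $\varphi$, obtain $\varphi_A$ and $\varphi_B$ by fixing its first variable in both ways. Estimate $\Pr[E_1]$ and $\Pr[E_2]$ to within $0.02$ by repeated simulation, with exponentially small failure probability.

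- If the estimate for $E_2$ is below $0.6$, then $\varphi_B$ is unsatisfiable by (i). Continue with $\varphi_A$.
- Otherwise, if the estimate for $E_1$ is below $0.6$, then by (ii) $\varphi$ is satisfiable exactly when $\varphi_B$ is. Continue with $\varphi_B$.
- Otherwise $\Pr[E_1]+\Pr[E_2]\ge1.16$, and $\varphi$ is satisfiable by (iii).

Every step either stops or removes a variable. Thus SAT is in $BPP$. □

### A.4 Analysis of the core-exchange protocol

Fix $u_p,s_p$ as in (3). Put $s_1=\alpha$, so that $\sum_{p=1}^ms_p=s$, and use the targets $b_p=1-e^{-u_p}+\tau_ps_p$. Assume $k\ge mh^4$. Constants in $O(\cdot)$ depend only on $m$. Real numbers are handled with $O(\log n)$ bits of precision, and the resulting errors are absorbed in those below.

*Sampling.* Let $f_p(S)=LP_p\cdot\mu_p(\operatorname{cov}S)$ be the empirical influence. For $\theta=O(n^2h^2k\log n)$, Hoeffding's inequality and a union bound show that, with probability $1-1/h$, we have $|f_p(S)-I_p(S)|\le1/h$ for all $p$ and all $|S|\le k$. By Lemma 2.2,

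$$\rho\,LP_p\le\max_{|S|\le k}f_p(S)\le LP_p,$$

and the middle term is at least 1. Consequently

$$\mu_p(\operatorname{cov}O^*)\ge\tau_p-2/h\qquad(p\ge2).\tag8$$

Every set of at most $k$ nodes covers $\mu_p$-weight at most 1, and $\Phi_p\le1$ on $\Delta$. Step 1(c) keeps $x$ in $\Delta$.

Fix $\lambda$, and put $\mu=\sum_p\lambda_p\mu_p$ and $\Psi=\sum_p\lambda_p\Phi_p$. In a given iteration, let $\nu_p$ be the restriction of $e^{-x(R)}\mu$ to $\Omega_p\cup K$. The core is covered by at most $h^3$ earlier proposals, so $\mu_q(K)\le h^3$ for all $q$. Hoeffding's inequality, applied to the fresh samples of each iteration, gives

$$|\hat\nu_p(\operatorname{cov}S)-\nu_p(\operatorname{cov}S)|\le h^{-2}\qquad\text{for all }p\text{ and all }|S|\le k.\tag9$$

This holds simultaneously for all iterations and all $\lambda$ with probability $1-1/h$. We assume both sampling events from now on.

*The winning proposal.* Let $o(R)\in\{0,1\}$ indicate that $O^*$ meets $R$. For $R\in\Omega_p$, let $z(R)=\min(1,y^p(R))$, where $y^p$ attains $LP_p$. Thus $\int z\,d\mu_p=1$. Define

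$$Y=\sum_{p=1}^ms_p\int o\,d\nu_p+\sum_{p\ge2}u_p\int_{\Omega_p}z\,d\nu_p .$$

The coefficients sum to 1, and every integral is at most 1. By Lemma 2.2 and (9), the weight announced by party $p$ is at least $1/h$ times each of its integrals, minus $O(h^{-2})$. Applying (9) once more, the winner satisfies

$$\int_{\operatorname{cov}T}e^{-x(R)}d\mu\ge Y/h-O(h^{-2}).\tag{10}$$

*The key inequality.* We have $Y=\int w(R)\,e^{-x(R)}d\mu$, where $w$ is given by the following table.

| | in the core | outside the core |
|---|---|---|
| $R\in\Omega_1$ | $s\,o$ | $\alpha\,o$ |
| $R\in\Omega_p$, $p\ge2$ | $s\,o+u_pz$ | $s_p\,o+u_pz$ |

Abbreviating $x(R)$ to $x$, we claim that

$$1-e^{-x}+(w-x)e^{-x}\ \ge\ \begin{cases}\alpha\,o&\text{on }\Omega_1,\\ s_p\,o+(1-e^{-u_p})z&\text{on }\Omega_p,\ p\ge2.\end{cases}\tag{11}$$

Outside the core $x=0$, so the left side equals $w$, and (11) follows from $u_p\ge1-e^{-u_p}$.

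Inside the core, the left side is at least $1-e^{-w}$ by concavity. On $\Omega_1$ this equals $\alpha o$. On $\Omega_p$ it equals

$$(1-e^{-u_pz})+e^{-u_pz}\alpha\,o\ \ge\ (1-e^{-u_p})z+e^{-u_p}\alpha\,o.\tag{12}$$

It remains to show that $s_p\le e^{-u_p}\alpha$. As a function of $s\in[0,1]$, the quantity $s-\alpha=s-1+e^{-s}$ is convex, with endpoint values $0$ and $1/e$. Using also $u_p\le1-s$, we get

$$s_p\le s-\alpha\le\frac se\le\frac{e^s-1}e=e^{s-1}\alpha\le e^{-u_p}\alpha.\tag{13}$$

This proves (11).

Let $a=(\alpha\,\mu_1(\operatorname{cov}O^*),b_2,\dots,b_m)\in[0,1]^m$. Integrating (11) and using (8) yields

$$Y-\int xe^{-x}d\mu\ \ge\ \lambda\cdot a-\Psi(x)-2/h.\tag{14}$$

*Convergence.* For $0\le\zeta\le1$ and $y\ge0$, comparing power series gives $e^{\zeta y}-1\le\zeta y+\zeta^2(e^y-1)$. Hence multiplying $x$ by $1-h^{-2}$ lowers $\Psi$ by at most $h^{-2}\int xe^{-x}d\mu+h^{-4}$. Adding $h^{-1}\mathbf 1_T$ then raises it by at least $1-e^{-1/h}$ times the left side of (10). By (10) and (14), the new vector $x'$ satisfies

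$$\Psi(x')\ge\Psi(x)+h^{-2}\big(\lambda\cdot a-\Psi(x)\big)-O(h^{-3}).$$

After $h^3$ iterations, $\Psi(x^\lambda)\ge\lambda\cdot a-O(1/h)$.

*Combining the vectors.* Every probability vector lies within $\ell_1$-distance $m/h$ of one used in Step 1. So for every weighting of the groups, some $x^\lambda$ matches the weighted value of $a$ up to $c/h$, for a constant $c$. By the minimax theorem, some distribution on the $x^\lambda$ has $\mathbb E\,\Phi_p\ge a_p-c/h$ for all $p$ at once. Step 2 therefore finds such a distribution, without knowing $a_1$. By concavity, $\Phi_p(\bar x)\ge a_p-c/h$ for all $p$.

*Rounding.* Let $Z=\mu_p(\operatorname{cov}S)$ for the output $S$. There are at least $(1-1/h)k$ random slots, so

$$\mathbb EZ\ge\Phi_p\big((1-1/h)\bar x\big)\ge(1-1/h)\Phi_p(\bar x).$$

Let $Z_i$ be the value with random slot $i$ removed. After the $h^3$ greedy picks of party $p$, every marginal gain is at most $h^{-3}$, so $0\le Z-Z_i\le h^{-3}$. Also $\sum_i(Z-Z_i)\le Z\le1$. The Efron–Stein inequality [3] gives

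$$\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2\le h^{-3}.$$

By Chebyshev's inequality, with probability $1-O(1/h)$ we have $\mu_p(\operatorname{cov}S)\ge a_p-O(1/h)$ for all $p$. Undoing the normalization,

$$I_1(S)\ge\alpha I_1(O^*)-O(1/h)\,OPT_1,\qquad I_p(S)\ge\big(b_p-O(1/h)\big)OPT_p\quad(p\ge2).$$

By Observation 2.1, a large enough constant $h$ makes all errors in the factors smaller than $\varepsilon$. There are $O_\varepsilon(1)$ iterations. Each takes polynomial time and sends $O_\varepsilon(k\log n)$ names of $O(\log n)$ bits. □

### A.5 Proof of Proposition 5.1

For part 1, the parties compute optimal sets of sizes $\lfloor\alpha k\rfloor$ and $\lceil(1-\alpha)k\rceil$ for their own groups. The guarantee follows from submodularity, as in Observation 2.1. Moreover,

$$b_t(\alpha)=1-e^{s-1}+\rho t(s-\alpha)<(1-s)+(s-\alpha)=1-\alpha.$$

For part 2, the second party sends $g_2$ using $n$ bits. The first party runs Algorithm 1 alone, with the stated fraction as its target, with $K$ containing all RR sets, and with $\hat\mu_p=\mu_p$. Only the core case of (11) occurs. By (12), the coefficient $s_2$ may then be replaced by $e^{s-1}\alpha=\frac\alpha{e(1-\alpha)}$, and the rest of the analysis is unchanged. The resulting fraction exceeds $b_t(\alpha)$ because the inequality $s\le e^s-1$ in (13) is strict for $s>0$. □
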